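# The Price of Adaptivity in Efficient Co-Training under Weak Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-training under weak dependence needs very few labels if running time is ignored. Diakonikolas, Ma, Ren and Tzamos (2024) made it efficient for online-learnable classes by allowing fully adaptive label queries. We show that this adaptivity is in general necessary, and we determine its price.

Assuming the polynomial hardness of Continuous LWE, we prove that for every constant $r$, a polynomial-time learner with $r$ rounds of queries needs $\Omega_r(\epsilon^{-1/r})$ labels to co-train multiclass linear classifiers in $\mathbb R^d$ to any inverse-polynomial error $\epsilon$. The hard instances have at most $d$ classes, and their margin, class probabilities and dependence parameter are at least $1/d$. On these instances, a number of labels independent of $\epsilon$ suffices if either time or adaptivity is unrestricted. The exponent is tight: every efficiently PAC learnable class can be efficiently co-trained in $r$ rounds with $\tilde O(\epsilon^{-1/r})$ labels, up to factors polynomial in the other parameters. For two classes, we prove the same lower bound unconditionally against black-box reductions to online learning, even for conditionally independent views.

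## 1. Introduction

In co-training (Blum & Mitchell, 1998), an example consists of two views, either of which determines its label. If the views are not too dependent, then two classifiers that agree on unlabeled data, and use all the labels, must be correct up to a renaming of the classes. Labels are needed only to fix the names. Finding such a pair is the computational difficulty.

Under the weak dependence assumption of Abney (2002), Blum & Mansour (2017) overcame this difficulty for centered halfspaces with a margin. Diakonikolas et al. (2024) obtained a much more general result by changing the model. Their learner chooses which labels to see, and any online learner with mistake bound $M$ then yields an efficient co-training algorithm with $\tilde O(M/\alpha)$ queries, where $\alpha$ is the smallest class probability. This count does not depend on the target error $\epsilon$.

Their algorithm waits for each answer before choosing its next query. In practice, labels are usually ordered in a few batches. Statistically nothing is lost by this, since a single batch is enough. This raises a basic question about their model:

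*Does efficient co-training really need adaptive queries, and if so, how many labels does each round of adaptivity save?*

**Definition 1.1** ($r$-Round Active Learning). The learner receives a pool of i.i.d. unlabeled examples. In each of $r$ rounds it selects examples from the pool and then receives their labels. Finally, it outputs a hypothesis, which may use both views. The learner is *stream-based* if it reads the pool once, in order, and decides whether to select each example on arrival. It is *efficient* if it runs in polynomial time and its hypothesis can be evaluated in polynomial time.

Classical co-training from random labeled examples is a special case of $r=1$. Our algorithm is stream-based, and our lower bounds allow arbitrary access to the pool.

### 1.1. Our Contributions

**A Hierarchy of Rounds for Linear Classifiers** Our main result, Theorem 4.1, concerns $K$-class linear classifiers in $\mathbb R^d$ with margin $\gamma$ under $\lambda$-weak dependence, where $K,1/\alpha,1/\lambda,1/\gamma\le d$. Assume that Continuous LWE is hard for polynomial time. Then, for every constant $r$ and every $\epsilon=d^{-b}$ with $b>0$ constant, an efficient $r$-round learner needs more than $\epsilon^{-1/r}/(250r)$ labels.

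For $r=1$ the bound is $\Omega(1/\epsilon)$. Thus no polynomial amount of unlabeled data lets an efficient passive learner improve on the supervised dependence on $\epsilon$. Moreover, no constant number of rounds achieves $\mathrm{poly}(d,\log(1/\epsilon))$ labels.

**A Matching Algorithm** Theorem 3.1 turns any efficient PAC learner into an efficient $r$-round co-training algorithm whose label complexity has exponent $1/r$. It needs neither a mistake bound nor a margin. Table 1 shows that limits on time and on adaptivity are each harmless alone, but costly together.

| Time | Rounds | Labels |
|---|---|---|
| unrestricted | 1 | $O(\log K/\alpha)$ (Proposition 2.5) |
| polynomial | unrestricted | $\tilde O(1/(\gamma^2\alpha))$ (Proposition 2.5) |
| polynomial | $r$ | at most $\mathrm{poly}(d)\cdot\tilde O(\epsilon^{-1/r})$ (Theorem 3.1) |
| polynomial | $r$ | at least $\Omega_r(\epsilon^{-1/r})$, under Assumption 2.3 (Theorem 4.1) |

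*Table 1. Co-training multiclass linear classifiers, for constant $r$, inverse-polynomial $\epsilon$, and $K,1/\alpha,1/\lambda,1/\gamma\le d$.*

**Black-Box Reductions Cannot Be Batched** The hard instances of Theorem 4.1 have polynomially many classes and inverse-polynomial $\lambda$. Theorem 4.2 complements it with two balanced classes and $\lambda=1$. It shows, with no hardness assumption, that any $r$-round reduction that uses an online learner as a black box needs $\Omega(\epsilon^{-1/r})$ labels. The reduction of Diakonikolas et al. (2024) is black-box in this sense. We prove no lower bound for binary halfspaces, and we leave open whether Theorem 4.1 holds for constant $K$ or constant $\lambda$.

### 1.2. Related Work

**Co-Training** The closest work is Diakonikolas et al. (2024), which gives upper bounds for two classes with unrestricted rounds. Querying points on which the views disagree goes back to Muslea et al. (2006). Algorithm 1 combines this with abstaining classifiers, in the spirit of Rivest & Sloan (1988), and with filtering as used in boosting.

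**Limited Adaptivity** Label and round tradeoffs in active learning were studied by Yang & Carbonell (2013) and Ben-Eliezer et al. (2022). Round lower bounds are known for property testing (Canonne & Gur, 2018) and black-box boosting (Karbasi & Larsen, 2024). Those results count queries without restricting time. The hierarchy of Theorem 4.1 exists only for efficient learners.

**Computational Lower Bounds** Gaps between efficient and inefficient sample complexity are known in supervised learning (Decatur et al., 1999; Daniely et al., 2013; Blanc et al., 2025). Diakonikolas et al. (2025) proved statistical query hardness for multiclass linear classifiers with random label noise. Our labels are noiseless.

We use Continuous LWE and the rejection sampling idea of Bruna et al. (2021). Lifting its samples to linear classifiers by polynomial features follows Diakonikolas et al. (2022) and Tiegel (2023). Our gadget adapts two cryptographic ideas: encrypting linear functions of the key (Applebaum et al., 2009), and masking by a random multiple of a difference (Aiello et al., 2001).

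## 2. Notations and Preliminaries

Labels lie in a set $\mathcal Y$ of size $K\ge2$. The notation $\tilde O$ hides polylogarithmic factors in all parameters.

**Definition 2.1** (Co-Training under Weak Dependence). Examples $(x_1,x_2)$ are drawn from $D$, and there are targets $h_v^*\in H_v$ with $h_1^*(x_1)=h_2^*(x_2)=y$ almost surely. Let $\alpha_c=\Pr(y=c)$ and $\alpha=\min_c\alpha_c$. Let $D^c$ be $D$ conditioned on $y=c$. The marginals of $D$ and $D^c$ on view $v$ are $D_v$ and $D_v^c$. We say that $D$ is *$\lambda$-weakly dependent* if $D^c\ge\lambda\,D_1^c\times D_2^c$ as measures, for every $c$.

Learners are given $\epsilon$ and lower bounds on $\alpha$ and $\lambda$.

**Definition 2.2** (Multiclass Linear Classifier). A $K$-class linear classifier is a map $x\mapsto\arg\max_c\langle\theta_c,x\rangle$. It has *margin* $\gamma$ if $\sum_c\|\theta_c\|^2\le1$ and, almost surely, $\|x\|\le1$ and $\langle\theta_y-\theta_c,x\rangle\ge\gamma$ for all $c\ne y$.

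Write $\rho_s(x)=\exp(-\pi\|x\|^2/s^2)$, $\rho=\rho_1$, and $\rho_s(A)=\sum_{x\in A}\rho_s(x)$. The *Gaussian of width $s$* on a space or a discrete set has density proportional to $\rho_s$. A *standard* Gaussian has width 1.

**Assumption 2.3** (Continuous LWE, or CLWE). Let $\omega_0=2\sqrt n$, and let $\beta_0=n^{-C}$ for any constant $C>0$. Draw a secret $w$ uniformly from the unit sphere of $\mathbb R^n$. A *real sample* is $(u,\ \omega_0\langle w,u\rangle+g\bmod1)$, where $u\in\mathbb R^n$ is standard Gaussian and $g$ is Gaussian of width $\beta_0$. A *null sample* has an independent uniform second component. No probabilistic polynomial-time algorithm distinguishes real from null samples with non-negligible advantage.

Bruna et al. (2021) derive this assumption from the worst-case quantum hardness of approximating lattice problems within polynomial factors. See Gupte et al. (2022) for classical reductions from LWE. As is customary for CLWE, we describe algorithms with real arithmetic.

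The next lemma is a multiclass form of Lemma 13 of Blum & Mansour (2017).

**Lemma 2.4.** *If $\Pr(f_1(x_1)\ne f_2(x_2))\le\theta$, then some map $g:\mathcal Y\to\mathcal Y$ satisfies $\Pr(f_1(x_1)\ne g(y))\le\theta/\lambda$.*

*Proof.* Let $\delta_c$ be the disagreement probability under $D_1^c\times D_2^c$. Weak dependence gives $\sum_c\alpha_c\delta_c\le\theta/\lambda$. Each $\delta_c$ is an average, over labels $a$, of $\Pr_{D_1^c}(f_1\ne a)$. Let $g(c)$ be a minimizing $a$. □

It gives the two baselines of Table 1, proved in Appendix C. Part (b) is the argument of Diakonikolas et al. (2024), adapted to $K$ classes.

**Proposition 2.5.** *Under weak dependence, $K$-class linear classifiers can be co-trained to error $\epsilon$ with probability $0.9$ in each of the following ways:*

*(a) in unrestricted time, from $O(\log K/\alpha)$ random labeled examples;*

*(b) efficiently, with $\tilde O(1/(\gamma^2\alpha))$ adaptive queries, if the margin is $\gamma$.*

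## 3. Co-Training in $r$ Rounds via Supervised Learning

An efficient PAC learner has *complexity $m$* if it reaches error $\eta$ with probability $1-\delta$ from $n(\eta,\delta)=\tilde O(m/\eta)$ examples. By boosting, every efficiently PAC learnable class has a learner of polynomial complexity (Freund, 1995; Freund & Schapire, 1997). For linear classifiers, linear programming gives $m=\tilde O(Kd)$ (Shalev-Shwartz & Ben-David, 2014).

**Theorem 3.1.** *Suppose $H_1$ and $H_2$ have efficient PAC learners of complexity $m$, and $D$ is $\lambda$-weakly dependent. For every $r\ge1$, Algorithm 1 is a stream-based $r$-round learner that reaches error $\epsilon$ with probability $0.9$. Its running time is polynomial in the instance size, $r$, $1/\alpha$, $1/\lambda$ and $1/\epsilon$. Its number of queries is*
$$\tilde O\Big(rm\Big(\frac r\alpha+\Big(\frac m{\lambda^2\epsilon}\Big)^{1/r}\Big)\Big).$$

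Before the proof, we explain the idea. Retraining on disagreements repairs old errors but creates new ones. We therefore never overwrite a prediction, and instead abstain when two of our hypotheses differ. Abstentions add up over the rounds, while the probability of a conflict between the views is multiplied by a small factor in each round. Eventually one view can label the other without error.

---
**Algorithm 1** BATCHCOTRAIN

1. Set $n'=n(\lambda\epsilon/2,\,0.01)$, $\theta=\lambda/(400n')$, $\eta=\min\{\alpha/(4r),\theta^{1/r}/4\}$ and $N=n(\eta,\,0.01/r)$. Let $C_0$ be the set of all examples.
2. **For** $k=1,\dots,r$:
   - Query $N$ fresh examples, and then the next $N$ examples that fall in $C_{k-1}$. If the latter do not appear within $100rN/\theta$ draws, go to Step 3.
   - Using fair coins, form $N$ labeled samples from $\frac12D+\frac12D|_{C_{k-1}}$. Train $g_v^k$ on view $v$, for $v=1,2$.
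   - Let $f_v(x_v)$ be the common value of $g_v^1(x_v),\dots,g_v^k(x_v)$ if there is one, and $\bot$ otherwise.
   - Let $C_k$ be the set of examples on which $f_1$ and $f_2$ are different and neither is $\bot$.
3. Collect $n'$ fresh examples with $f_2(x_2)\ne\bot$, failing after $200n'$ draws. Train on the pairs $(x_1,f_2(x_2))$ and return the result.
---

*Proof of Theorem 3.1.* With probability at least $0.98$, every $g_v^k$ has error at most $\eta$ on its mixture. It then has error at most $2\eta$ on each of $D$ and $D|_{C_{k-1}}$.

An example in $C_k$ lies in $C_{k-1}$ and is misclassified by $g_1^k$ or $g_2^k$. Hence $\Pr(C_k)\le(4\eta)^k$, and $\Pr(C_r)\le\theta$. If $\Pr(C_{k-1})>\theta$, Markov's inequality shows that round $k$ exits early with probability at most $0.01/r$. So, with probability at least $0.97$, the last conflict set $C$ has $\Pr(C)\le\theta$, whichever way the loop ends.

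Also, $\Pr(f_v\ne y)\le2r\eta\le\alpha/2$. Thus $\Pr(f_v=c\mid y=c)\ge1/2$ for every $c$. By weak dependence,
$$\theta\ge\Pr(C)\ge\lambda\sum_c\alpha_c\Pr(f_1=c\mid c)\Pr(f_2\notin\{c,\bot\}\mid c)\ge\frac\lambda2\Pr(f_2\notin\{y,\bot\}).$$
Since $\Pr(f_2\ne\bot)\ge1/2$, each label used in Step 3 is wrong with probability at most $4\theta/\lambda=1/(100n')$. With probability at least $0.98$, Step 3 collects its sample and all its labels are correct.

Let $D'$ be the law of $x_1$ given $f_2\ne\bot$. For every set $A$, weak dependence gives
$$D'(A)\ge\Pr(x_1\in A,\ f_2=y)\ge(\lambda/2)D_1(A).$$
Error $\lambda\epsilon/2$ on $D'$ therefore implies error $\epsilon$ on $D_1$. The total failure probability is at most $0.06$.

The algorithm makes at most $2rN$ queries. The stated bound follows from $n'=\tilde O(m/(\lambda\epsilon))$. □

## 4. Lower Bounds for Limited Adaptivity

### 4.1. Multiclass Linear Classifiers

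**Theorem 4.1.** *Suppose Assumption 2.3 holds, and fix an integer $r\ge1$ and a constant $b>0$. Consider co-training $K$-class linear classifiers in $\mathbb R^d$, with margin $\gamma$ and under $\lambda$-weak dependence, where*
$$\alpha\ge1/(2K)\qquad\text{and}\qquad K,\ 1/\alpha,\ 1/\lambda,\ 1/\gamma\le d.$$
*No efficient $r$-round learner reaches error $\epsilon=d^{-b}$ with probability $1/2$ on all such instances using at most $\epsilon^{-1/r}/(250r)$ queries.*

Since $b$ is arbitrary, this rules out $\mathrm{poly}(d)\cdot\epsilon^{-e}$ labels for every $e<1/r$. The exponent in Theorem 3.1 is therefore optimal.

The proof is in Appendix A, and we give the intuition here. Each view has a visible tag and $r+1$ blocks, with block $j$ hidden under its own secret $w_j$. A block is either blank or shows a label. The highest non-blank block determines the class, and the tag does so if all blocks are blank.

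Block $j$ is decisive with probability about $\tau^{j-1}$, where $\tau\approx\epsilon^{1/r}$. A learner that knows $w_1,\dots,w_{k-1}$ can find examples decided by block $k$ or higher. However, it cannot tell these apart, and only a $\tau$ fraction of them go beyond block $k$. With much fewer than $1/\tau$ labels it gains at most one secret per round, and it never gains the last one.

The main difficulty is the design of a single level. Suppose the lower blocks of the two views suggest different labels. The new pair of blocks must restore agreement with probability one, while looking like Gaussian noise. Weak dependence also forces it to produce *every* agreeing outcome, including those in which only one block speaks.

We use a hidden integer selector. When it is zero, one block repeats the other view's label. Any other value opens a spare coordinate in both blocks, and the two then show a new common label. Random masks keep all remaining coordinates closed. All these constraints are linear, so the hidden values form a Gaussian on a lattice coset, which we can generate from CLWE samples.

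### 4.2. Black-Box Reductions for Two Classes

A *black-box reduction* is an $r$-round learner with unlimited time that knows the domain but not the hypothesis class. It has oracle access to an online learner $\mathcal A$ for that class, together with its mistake bound. A call consists of a history with arbitrary claimed labels and one further point, and it returns the prediction of $\mathcal A$ on that point.

The reduction has *size $T$* if its pool has at most $T$ examples, it makes at most $T$ calls, and its hypothesis makes at most $T$ calls per prediction.

**Theorem 4.2.** *Let $r,T\ge1$ and $\epsilon\le16^{-r}/32$. There is a domain of size $\mathrm{poly}(T/\epsilon)$ with the following property. For every $r$-round black-box reduction of size $T$ that makes at most $\epsilon^{-1/r}/640$ queries, there are a binary class, an online learner for it with mistake bound $O_r(\log(T/\epsilon))$, and a distribution with $\lambda=1$ and $\alpha=1/2$, on which the reduction has error greater than $\epsilon$ with probability greater than $1/2$.*

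For $T=\mathrm{poly}(1/\epsilon)$, the fully adaptive reduction of Diakonikolas et al. (2024) uses $\mathrm{polylog}(1/\epsilon)$ labels on these instances. The proof, in Appendix B, again uses $r+1$ levels. The online learner moves up a level only when the history contains evidence that the reduction cannot guess.

# Supplemental Material

## A. Hardness of Co-Training Linear Classifiers in $r$ Rounds

We prove Theorem 4.1. Throughout, $n$ is large and $L=r+1$. Polynomials in $n$ may depend on $r$. We write $\mathrm{negl}$ for $n^{-\omega(1)}$, and *close* means within negligible total variation distance.

Choose the parameters as follows:

- $p$ is a prime in $(9n,18n]$, $N=2p$, and $\eta=1/(nN)$.
- $G$ is a prime in $(n^{10},2n^{10}]$, and $R=2nG$.
- $Q$ is a prime in $(2R,4R]$, and $B=\lceil\sqrt Q\rceil$.
- $A=9R^2$, $\zeta=4^{-(L+2)}A^{-L}$, and $\beta=\zeta^{2^{L-1}}/(2\sqrt n)$.
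- $\omega=(1-\eta)G\omega_0$, and $s=\sqrt{\omega^2+\beta^2}$.

Then $\beta\ge1/\mathrm{poly}(n)$, $\sqrt n\,G\le s\le2\sqrt n\,G$, and $R\ge s\sqrt n$. We use Assumption 2.3 with $\beta_0\le\beta/(4G)$.

**Fact A.1** (Smoothing; Micciancio & Regev, 2007). *Let $\Lambda$ be a full-rank lattice in dimension $k\le2$, with basis vectors of length at most $\ell$. For $s'\ge\sqrt n\,\ell$ and every $\sigma$,*
$$\rho_{s'}(\Lambda+\sigma)=(1\pm2^{-\Omega(n)})\,s'^k/\det\Lambda.$$

For $\ell\le G$, it follows that the Gaussian of width $s$ on $\Lambda+\sigma$ has negligible mass outside $[-R,R]^k$. Indeed, $\rho_s\le e^{-\pi n/2}\rho_{\sqrt2s}$ outside that box.

### A.1. A Gadget That Restores Agreement

Let $\mathcal Z=\mathbb Z\cap[-R,R]$, and define
$$\Gamma=p\cdot\{(t,t')\in\mathbb Z^2:t'\equiv Bt\pmod Q\},\qquad E=\Gamma\cap\mathcal Z^2.$$
The lattice $\Gamma$ has index $p^2Q$ in $\mathbb Z^2$. It has the basis $p(1,B)$, $p(B,B^2-Q)$, whose vectors have length $O(n^{6.5})$.

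Since $Q>2R$ and $B$ is invertible modulo $Q$, either coordinate of a point of $E$ determines the other. The label set is $\mathcal Y=\mathbb Z_p\times E$, so $K\le p(2R+1)$.

Call an integer *open* if $p$ divides it, and *closed* otherwise. A *block* is a vector $z\in\mathcal Z^{\mathbb Z_p}$.

- It is *blank* if all its entries are closed.
- In view $v$, it *shows* the label $(i,e)$ if $z_i=e_v$ and all other entries are closed. A block shows at most one label.
- It is *valid* if it is blank or shows a label.

Let $S$ be the sum of $\rho_s(t)$ over closed $t\in\mathcal Z$, so that $1\le S\le2R+1$. Put $\nu(t)=\rho_s(t)/S$ for all $t\in\mathcal Z$, and $W(z)=\prod_i\nu(z_i)$. Thus $\nu$ is a probability distribution on closed entries, and $W$ is one on blank blocks.

We define four distributions on pairs of blocks $(z,z')$. All Gaussians here have width $s$. Entries that are not mentioned are independent closed entries drawn from $\nu$.

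- **Blank.** No entry is special.
- **Both.** Choose $i\in\mathbb Z_p$ uniformly, and draw $(z_i,z_i')$ from the Gaussian on $E$.
- **Left$(c)$**, for $c=(i,e)$. Draw $z_i$ from the Gaussian on $(e_1+G\mathbb Z)\cap\mathcal Z$, and write $z_i=e_1+Gm$. We call $m$ the *selector*. If $m\ne0$, draw $(z_{i+m},z'_{i+m})$ from the Gaussian on $E$.
- **Right$(c)$.** The same, with the views exchanged and $e_2$ in place of $e_1$.

For *default labels* $a_1,a_2$, let $\mathrm{Gad}(a_1,a_2)$ be the uniform mixture of Both, Left$(a_2)$ and Right$(a_1)$. A valid block in view $v$ *reads* as the label it shows, or as $a_v$ if it is blank. A pair of valid blocks is *consistent* if both read the same.

**Claim A.2.** *Let $\kappa=1/(3p(2R+1)^2)$.*

1. *$\mathrm{Gad}(a_1,a_2)$ is supported on consistent pairs.*
2. *Every consistent pair $(z,z')$ that is not blank in both views has probability at least $\kappa W(z)W(z')$.*
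3. *Both marginals are at most $W/\kappa$ pointwise.*

*Proof.* (1) This is clear for Both. In Left$(a_2)$ we have $|m|\le2R/G=4n<p/2$. If $m=0$, then $z$ shows $a_2$ and $z'$ is blank. If $m\ne0$, then $p\nmid Gm$, so $z_i$ is closed. Also $i+m\ne i$ in $\mathbb Z_p$. The two blocks then show the same label at position $i+m$. Right is symmetric.

(2) If both blocks show a label, then Both produces the pair with probability
$$W(z)W(z')\,S^2/(p\,\rho_s(E)),$$
and $\rho_s(E)\le|E|\le2R+1$. If only $z$ shows a label, that label is $a_2$. Then Left$(a_2)$ produces the pair with probability at least $W(z)W(z')\,S/(2R+1)$. The remaining case is symmetric.

(3) Since $0\in E$, we have $\rho_s(E)\ge1$. So coordinate $v$ of the Gaussian on $E$ equals $t$ with probability at most $\rho_s(t)=S\nu(t)$.

The progression $(e_1+G\mathbb Z)\cap\mathcal Z$ contains a point of absolute value at most $G$, so its total weight is at least $1/2$. The entry carrying the selector therefore equals $t$ with probability at most $2S\nu(t)$. Hence every marginal is at most $2S^2W$. □

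The *filler* distribution $F_v$ is defined as follows. With probability $1/2$, draw a blank block from $W$. Otherwise, take the view-$v$ block of $\mathrm{Gad}(a_1,a_2)$ for independent uniform $a_1,a_2$. With $\kappa'=\kappa/(2K)$, every valid block satisfies
$$\kappa'W(z)\le F_v(z)\le W(z)/\kappa.\tag{1}$$
The upper bound is Claim A.2(3). For the lower bound when $z$ shows $c$, take the other view's default to be $c$, and sum Claim A.2(2) over all blank partners.

### A.2. The Hard Instance

Let $\tau=(25\epsilon)^{1/r}$, which is at most $1/2$ for large $d$. Put $\pi_j=\tau^{j-1}/4$ for $1\le j\le L$, and $\pi_0=1-\sum_{j\ge1}\pi_j\ge1/2$.

The *state* of a view consists of a tag in $\mathcal Y$ and valid blocks $z^1,\dots,z^L$. Its *level* is the largest $j$ for which $z^j$ is not blank, or $0$ if there is none. Its *label* is the label shown by that block, or the tag at level $0$. Its *label through level $k$* is defined in the same way, ignoring the blocks above $k$.

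To draw a pair of states, first draw a *type* $J\sim\pi$.

- If $J=0$, give both views the same uniform tag.
- If $J\ge1$, draw independent uniform tags. Draw the blocks below $J$ independently, from $F_v$ in view $v$. Let $a_1,a_2$ be the two labels through level $J-1$, and draw the blocks at level $J$ from $\mathrm{Gad}(a_1,a_2)$.
- In both cases, the blocks above $J$ are independent blank blocks drawn from $W$.

By Claim A.2(1), the two states have the same label. Type $0$ alone gives $\alpha\ge1/(2K)$.

The blocks are hidden from the learner as follows. For a unit vector $w$ and an integer $t$, let $P_{w,t}$ be the distribution on $\mathbb R^n$ with density
$$P_{w,t}(u)=\frac{\rho(u)\,\rho_\beta(\omega\langle w,u\rangle-t)}{(\beta/s)\,\rho_s(t)}.\tag{2}$$
Draw independent uniform unit vectors $w_1,\dots,w_L$, shared by all examples and both views. Replace each entry $t=z_i^j$ by an independent vector $u_{j,i}\sim P_{w_j,t}$, conditioned on
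$$|\omega\langle w_j,u_{j,i}\rangle-t|\le2\beta\sqrt n,\qquad\|u_{j,i}\|\le2\sqrt n.\tag{3}$$

Condition (3) fails with negligible probability. Indeed, $\omega\langle w_j,u_{j,i}\rangle$ is Gaussian of width at most $\beta$, and its center $t\omega^2/s^2$ is within $\beta$ of $t$. Moreover, $(|t|+1)/\omega\le1.1\sqrt n$, and the component orthogonal to $w_j$ is standard Gaussian.

A view consists of its tag and its vectors. This defines $D$, up to the feature map in Lemma A.4.

**Lemma A.3.** *$D$ is $\lambda$-weakly dependent with $\lambda=(\kappa\kappa')^{2L}/(8K)$.*

*Proof.* Each view is obtained from its state by an independent channel, so it suffices to consider states. For a state $\mathbf z$, put $W(\mathbf z)=K^{-1}\prod_jW(z^j)$.

Let $\mathbf z,\mathbf z'$ have the same label and levels $\ell,\ell'$, and let $j=\max(\ell,\ell')$. If $j\ge1$, their blocks at level $j$ are consistent for the defaults below, and are not both blank. Considering only type $j$, Claim A.2(2) and (1) give
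$$D(\mathbf z,\mathbf z')\ge\pi_j\,\kappa'^{2L}\,W(\mathbf z)W(\mathbf z').$$
This also holds for $j=0$, directly from the definition of type $0$.

A state of level $\ell$ arises only from types $J\ge\ell$, whose total probability is at most $2\pi_\ell$. By Claim A.2(3) and (1),
$$D_1(\mathbf z)\le2\pi_\ell\,\kappa^{-L}W(\mathbf z),$$
and likewise for $D_2$. Since $\pi_\ell\pi_{\ell'}\le\pi_j$, we obtain
$$D(\mathbf z,\mathbf z')\ge\tfrac14(\kappa\kappa')^{2L}D_1(\mathbf z)D_2(\mathbf z').$$
Conditioning on the common label $c$ costs a further factor $\alpha_c\ge1/(2K)$. □

**Lemma A.4.** *Under a fixed, efficiently computable feature map of dimension $\mathrm{poly}(n)$, the label in each view is a $K$-class linear classifier with margin $1/\mathrm{poly}(n)$.*

*Proof.* Fix a view $v$. For $c=(i,e)$, let $\phi_{0,c}=\zeta$ if the tag is $c$, and $\phi_{0,c}=1$ otherwise. Define
$$\phi_{j,c}=(\omega\langle w_j,u_{j,i}\rangle-e_v)^2+\zeta^{2^j}\quad(1\le j\le L),\qquad\Phi_c=\prod_{j=0}^L\phi_{j,c}.$$
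Note that $(2\beta\sqrt n)^2=\zeta^{2^L}$. By (3), if block $j$ shows $c$, then $\zeta^{2^j}\le\phi_{j,c}\le2\zeta^{2^j}$. Otherwise $z_i^j$ is an integer different from $e_v$, and $1/4\le\phi_{j,c}\le A$.

Suppose the state has level $\ell$ and label $y$. Then $\Phi_y\le2A^L\zeta^{2^\ell}$. For $c\ne y$, every factor with $j\ge\ell$ is at least $1/4$, so
$$\Phi_c\ge4^{-(L+1)}\prod_{j<\ell}\zeta^{2^j}=4^{-(L+1)}\zeta^{2^\ell-1}=4A^L\zeta^{2^\ell}.$$
Thus $y$ maximizes $-\Phi_c$, with a gap of at least $2\zeta^{2^L}$.

Let $u$ be the concatenation of the vectors of the view. Each $\Phi_c$ is linear in $\mathbf 1_{\mathrm{tag}}\otimes(1,u)^{\otimes2L}$. The dimension, the feature norms and the coefficients are all bounded by $\mathrm{poly}(n)$. Rescaling proves the lemma. □

None of these polynomials depends on $\epsilon$. Padding with zeros to dimension $d=n^{C_r}$, for a large constant $C_r$, gives $K,1/\alpha,1/\lambda,1/\gamma\le d$.

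### A.3. The Hidden Blocks Are Pseudorandom

Call a lattice $\Lambda\subseteq\mathbb Z^N$ *admissible* if we are given a basis for it and a matrix $C$ such that $\|C-I\|\le\eta$ and $GC\mathbb Z^N\subseteq\Lambda$.

**Lemma A.5.** *There is a polynomial-time algorithm that takes an admissible $\Lambda$, a shift $\sigma\in\mathbb Z^N$ and CLWE samples, and outputs $u_1,\dots,u_N\in\mathbb R^n$, with the following guarantees.*

- *On real samples with secret $w$, the output is close to the result of drawing $z$ from the Gaussian of width $s$ on $\Lambda+\sigma$ and then drawing each $u_i\sim P_{w,z_i}$ independently.*
- *On null samples, the output is close to $N$ independent standard Gaussians.*

*Proof.* Let $\beta_1=\beta/(2G)$, $\beta'=(\beta_1^2-\beta_0^2)^{1/2}$, and $\psi(t)=\rho_{\beta_1}(t+\mathbb Z)/\beta_1$.

*Step 1: prescribing a phase.* Given $\xi\in\mathbb R$, draw samples $(u,t)$, and accept $u$ with probability $\rho_{\beta'}(t-\xi+\mathbb Z)/2\le1$. On real samples, the accepted vector has density
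$$(1\pm\mathrm{negl})\,\rho(u)\,\psi(\omega_0\langle w,u\rangle-\xi).$$
The normalizing constant here is $\rho_{s_0}(\xi+\mathbb Z)/s_0$, where $s_0^2=\omega_0^2+\beta_1^2$. It equals $1\pm\mathrm{negl}$ by Fact A.1. The acceptance probability is about $\beta'/2$, which is inverse polynomial.

*Step 2: choosing the phases.* Draw a representative $x$ of a uniform coset in $\Lambda/GC\mathbb Z^N$, using the Hermite normal form. The matrix $\Sigma=\beta^2I-G^2\beta_1^2CC^\top$ is positive definite. Draw $g\in\mathbb R^N$ with density proportional to $\exp(-\pi g^\top\Sigma^{-1}g)$.

Set $\xi=(GC)^{-1}(\sigma+x+g)$. Apply Step 1 to each $\xi_i$, and let the results be the rows of a matrix $U_0$. Given $x$ and $g$, the density of $U_0$ is
$$(1\pm\mathrm{negl})\,\rho(U_0)\,\beta_1^{-N}\sum_{k\in\mathbb Z^N}\rho_{\beta_1}(\omega_0U_0w-\xi-k).$$
Each summand is a Gaussian function of $G\omega_0CU_0w-\sigma-x-GCk-g$, with matrix $G^2\beta_1^2CC^\top$. Averaging over $g$ adds $\Sigma$ to this matrix, which makes it $\beta^2I$. Averaging over $x$ makes $\sigma+x+GCk$ range over $\Lambda+\sigma$.

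Put $U=CU_0/(1-\eta)$, so that $\omega Uw=G\omega_0CU_0w$. Up to a factor $1\pm\mathrm{negl}$, the density of $U$ is proportional to
$$\rho(U_0)\sum_{z\in\Lambda+\sigma}\rho_\beta(\omega Uw-z).$$

*Step 3: correcting the envelope.* The singular values of $C/(1-\eta)$ lie in $[1,(1+\eta)/(1-\eta)]$. Hence
$$0\le\|U\|_F^2-\|U_0\|_F^2\le5\eta\|U_0\|_F^2.$$
Output the rows of $U$ with probability $\rho(U)/\rho(U_0)$, and otherwise restart.

Each row of $U_0$ has density at most $\mathrm{poly}(n)\rho$, so $\|U_0\|_F^2\le nN$ except with negligible probability. Each attempt therefore succeeds with probability at least $e^{-5\pi}/2$.

Acceptance replaces $\rho(U_0)$ by $\rho(U)$ in the density. By (2), the result is proportional to $\sum_z\rho_s(z)\prod_iP_{w,z_i}(u_i)$, as required.

On null samples, $U_0$ is standard Gaussian, and the accepted $U$ has density $\rho(U)$. Capping the numbers of attempts at a polynomial changes both cases negligibly. □

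**Lemma A.6.** *For each of Blank, Both with a given $i$, Left$(c)$ and Right$(c)$, one can efficiently draw an admissible $\Lambda$ and a shift $\sigma$ such that a Gaussian of width $s$ on $\Lambda+\sigma$ is close to that distribution, averaged over the draw.*

*Proof.* For Blank, use $(p\mathbb Z)^N$ with independent uniform shifts in $\{1,\dots,p-1\}$. By Fact A.1, all residue classes have the same mass up to a factor $1\pm\mathrm{negl}$, so each entry is close to $\nu$. For Both, replace the factor at $(z_i,z_i')$ by $\Gamma$, with shift zero.

Now consider Left$(c)$ with $c=(i,e)$; Right is symmetric. Let $\mathcal U$ be the set of cosets in $\mathbb Z^2/\Gamma$ whose two coordinates are closed. This is well defined because $\Gamma\subseteq p\mathbb Z^2$.

For each $i'\ne i$, draw an independent uniform *mask* $\mu_{i'}\in\mathcal U$. Let $m_{i'}$ be the representative of $i'-i$ in $(-p/2,p/2)$. Draw $\sigma_0$ uniformly from $\{1,\dots,p-1\}$. Let $\Lambda+\sigma$ consist of the pairs $(z,z')$ such that, for some $m\in\mathbb Z$,
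$$z_i=e_1+Gm,\qquad z_i'\in\sigma_0+p\mathbb Z,\qquad(z_{i'},z'_{i'})\in(m-m_{i'})\mu_{i'}+\Gamma\quad(i'\ne i).$$
This is a coset of a full-rank lattice.

By Fact A.1, the mass of the points with a given $m$ is proportional to $\rho_s(e_1+Gm)$, up to a factor $1\pm\mathrm{negl}$. So, whatever the masks are, $m$ is close to the selector of Left$(c)$.

Fix a value with $|m|\le4n$. The positions are then independent, and there are three cases.

- The entry $z'_i$ is close to $\nu$, as for Blank.
- If $m_{i'}=m$, which means $m\neq0$ and $i'=i+m$, the pair at $i'$ is Gaussian on $\Gamma$. This is close to the Gaussian on $E$.
- Otherwise $0<|m-m_{i'}|<p$, so $m-m_{i'}$ is coprime to $p^2Q$. Multiplication by it permutes $\mathcal U$. The pair at $i'$ is thus Gaussian on a uniform coset from $\mathcal U$, which is close to $\nu\times\nu$ by Fact A.1.

This is the distribution Left$(c)$.

It remains to construct $C$. Rounding in the short bases of $p\mathbb Z$ and $\Gamma$ gives a lattice vector within $O(n^{6.5})$ of $G$ times each unit vector, except for the coordinate that carries the selector. For that coordinate, take $m=1$ and reduce every mask modulo $\Gamma$. This gives distance $O(n^7)$.

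Use these vectors as the columns of $GC$. Then $\|GC-GI\|_F=O(n^{7.5})$, whereas $\eta G\ge n^8/36$. □

A *test example* is an example of type $L$ whose blocks at level $L$ come from Both. Its *index* is the position $i$ chosen there.

For $1\le k\le L$, experiment $\mathcal E_k$ draws the secrets, polynomially many examples and one test example. It reveals all types, tags and vectors, the hidden blocks below level $k$, and the index of the test example. Experiment $\mathcal E_k'$ is the same, except that all vectors at levels $k,\dots,L$ are replaced by independent standard Gaussians.

**Lemma A.7.** *Under Assumption 2.3, $\mathcal E_k$ and $\mathcal E_k'$ are computationally indistinguishable.*

*Proof.* Replace the vectors one level at a time, in the order $j=L,L-1,\dots,k$. In the two hybrids compared at step $j$, all levels above $j$ are already Gaussian.

Given a CLWE challenge, draw the types, the tags and the test index. Also draw $w_1,\dots,w_{j-1}$, and all blocks and vectors below level $j$. These data determine, for each example, whether level $j$ is blank, a pair of fillers, or $\mathrm{Gad}(a_1,a_2)$ with known defaults. For the test example at level $L$, it is Both with a known index.

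Each of these is built from the distributions in Lemma A.6; for a filler, we discard the unused block. Generate the vectors at level $j$ with Lemma A.5, treating the challenge secret as $w_j$. The hidden blocks at levels $j$ and above are never needed.

Real samples give a distribution close to the first hybrid, and null samples give one close to the second. □

### A.4. Each Round Reveals at Most One Level

*Proof of Theorem 4.1.* Consider an efficient $r$-round learner with a budget of $q\le\epsilon^{-1/r}/(250r)$ queries. We enforce its time and query bounds on all inputs.

In the *idealized run*, each query in round $k$ is answered with the first view's label through level $k$. This answer is correct whenever the example has type at most $k$. Let $\mathrm{Bad}_k$ be the event that round $k$ of the idealized run queries an example of type greater than $k$. If no $\mathrm{Bad}_k$ occurs, the idealized and real runs coincide.

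The queries of round $k$ depend only on the coins, tags, vectors and hidden blocks below level $k$. So $\mathrm{Bad}_k$ can be decided efficiently from the output of $\mathcal E_k$.

Now consider $\mathcal E_k'$. For all types $J\ge k$, the tags and the lower blocks have the same distribution, and the remaining vectors are Gaussian. Condition on the data that determine the queries, and on $\min(J,k)$ for every example. Each example then has $J>k$ with probability at most
$$\Pr(J>k\mid J\ge k)\le\tau.$$
By a union bound and Lemma A.7, $\Pr(\mathrm{Bad}_k)\le q\tau+\mathrm{negl}$ in the actual experiment.

Let $f$ be the output of the idealized run. It is computed from the coins, tags, vectors and hidden blocks below level $r+1=L$. In $\mathcal E_L'$, the test index is uniform and independent of $f$ and of the two test views. Hence the first component of the prediction of $f$ equals the index with probability $1/p$.

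By Lemma A.7, this probability is at most $1/p+\mathrm{negl}$ in $\mathcal E_L$. There, the index is the first component of the true label. By Markov's inequality, with probability $1-o(1)$ the hypothesis $f$ errs on at least half of the test distribution.

The test distribution is a component of $D$ with weight $\pi_L/3=\tau^r/12$. The error of $f$ is then at least $\tau^r/24>\epsilon$.

Averaged over the secrets, the real run therefore reaches error $\epsilon$ with probability at most
$$rq\tau+o(1)\le25^{1/r}/250+o(1)\le0.1+o(1).$$
For all large $n$, some choice of secrets makes this probability less than $1/2$. By Lemmas A.3 and A.4, that instance satisfies the conditions of the theorem. □

## B. Black-Box Reductions to Online Learning

*Proof of Theorem 4.2.* Set
$$L=r+1,\quad\tau=(32\epsilon)^{1/r}\le1/16,\quad S=\lceil10/\epsilon\rceil,\quad\ell=\lceil5\ln(100LT(S+1))\rceil.$$

**The instance.** The domain of each view is $[N]\times\{\pm1\}$, where $N=200(T+S)^2$. We call the first coordinate of a point its *name*. For each name $a$ and each $1\le j\le L$, draw an independent sign $b_j(a)$ that equals $-1$ with probability $\tau^{j-1}/2$. Define
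$$h^j(a,\sigma)=\sigma\,b_1(a)\cdots b_j(a)\qquad(0\le j\le L).$$
The target is $h^L$ in both views.

To draw an example, choose a uniform label $y$ and independent uniform names $a_1,a_2$. Then choose the signs so that $h^L(x_1)=h^L(x_2)=y$. This gives $\lambda=1$ and $\alpha=1/2$.

**The online learner.** A labeled point $((a,\sigma),y)$ claims that $h^L(a,1)=\sigma y$. The learner $\mathcal A$ keeps the first claim about each name and predicts accordingly on that name.

Let $m_j$ be the number of kept claims that $h^j$ contradicts. On a new name, $\mathcal A$ predicts with the $h^j$ that minimizes $16^j(m_j+\ell)$, breaking ties toward smaller $j$.

On a true history $m_L=0$, so the chosen $j$ satisfies $m_j<16^L\ell$. Each mistake increases the chosen $m_j$. Thus $\mathcal A$ makes at most $M=L16^L\ell$ mistakes. We take the hypothesis class to consist of all targets on which $\mathcal A$ has mistake bound $M$.

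**An idealized run.** After training, evaluate the hypothesis on $S$ fresh test examples. With probability at least $0.99$, all names in the pool and the test set are distinct. Condition on this event, which is independent of the signs $b_j$.

For $k\le r$, *stage $k$* is the computation that chooses the queries of round $k$. Stage $L$ is everything after the last round, including the tests. In the idealized run, oracle calls in stage $k$ minimize only over $j\le k-1$, and queries in round $k$ are answered by $h^k(x_1)$.

Let $\mathcal F_k$ consist of all unlabeled examples, the coins, and the tables $b_1,\dots,b_{k-1}$. Stage $k$ of the idealized run is determined by $\mathcal F_k$.

For an example, put $e_v=\prod_{j\ge k}b_j(a_v)$. Then $h^{k-1}(x_v)=ye_v$. Since $y$ is uniform, the only information in $\mathcal F_k$ about the remaining signs of this example is the product $e_1e_2$. Different examples are conditionally independent, and the other names keep their prior distribution.

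Let $p_k=\tau^{k-1}/2$. The prior probability of $e_v=-1$ lies in $[p_k,1/2]$. So each value of $e_1e_2$ has probability at least $p_k$, and $\Pr(e_v=-1\mid\mathcal F_k)\le1/2$.

Call an example *deep* if $b_j(a_v)=-1$ for some $v$ and some $j>k$. This has prior probability at most $2\tau^k=4\tau p_k$. Therefore
$$\Pr(\text{deep}\mid\mathcal F_k)\le4\tau.\tag{4}$$
It follows that, for every $j\ge k$ and every name $a$,
$$\Pr\big(h^j(a,1)\ne h^{k-1}(a,1)\mid\mathcal F_k\big)\le1/2+4\tau\le3/4.\tag{5}$$

**The idealized run is usually the real one.** An answer to a query is correct unless the example is deep. By (4), with $q\le\epsilon^{-1/r}/640$ queries, some answer is wrong with probability at most $4\tau q\le0.2$.

Consider an oracle call in stage $k$, and write $m=m_{k-1}$. Its idealized answer can be wrong only if some $j\ge k$ satisfies $16(m_j+\ell)<m+\ell$. This requires both $m>15\ell$ and $m_j<m/16$.

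Among the $m$ claims that $h^{k-1}$ contradicts, choose at least $m/2$ such that no two names belong to the same example. By (5), $h^j$ contradicts each of these independently with probability at least $1/4$. The Chernoff bound gives
$$\Pr(m_j<m/16\mid\mathcal F_k)\le e^{-m/64}\le e^{-\ell/5}$$
when $m>15\ell$. There are at most $T(S+1)$ calls and $L$ choices of $j$. So some call is answered wrongly with probability at most $0.01$.

**The idealized run makes many errors.** Take $k=L$. Each test example has $e_1e_2=-1$ independently with probability at least $\tau^r/2$. Given $\mathcal F_L$, the labels of those examples are independent and uniform, while the predictions are fixed.

The number of test errors therefore dominates a binomial variable with $S$ trials and success probability $\tau^r/4=8\epsilon$. It is at most $4\epsilon S$ with probability at most $e^{-\epsilon S}\le e^{-10}$.

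Altogether, the real run makes at most $4\epsilon S$ test errors with probability at most $0.23$. By Markov's inequality, a hypothesis of error at most $\epsilon$ does so with probability at least $3/4$. The reduction thus succeeds with probability at most $0.31$ on average, and hence for some choice of the tables. □

## C. Unrestricted Time or Unrestricted Adaptivity

*Proof of Proposition 2.5.* (a) Let $\ell=\lceil\ln(100K)/\alpha\rceil$ and $\theta=\lambda\min\{\epsilon,\alpha/5,1/(100\ell)\}$.

Search a large unlabeled sample for a pair of linear classifiers that agree on all of it, and such that $f_1$ takes every value on at least an $\alpha/2$ fraction of it. With probability at least $0.99$, the target pair qualifies, and uniform convergence shows that every qualifying pair has disagreement at most $\theta$ and $\Pr(f_1=c)\ge\alpha/4$ for all $c$.

Let $g$ be the map from Lemma 2.4. Since $\theta/\lambda<\alpha/4$, it is onto, and hence a permutation. With probability at least $0.98$, a set of $\ell$ fresh labeled examples contains every class and satisfies $f_1(x_1)=g(y)$ throughout. This determines $g$, and $g^{-1}\circ f_1$ has error at most $\epsilon$.

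(b) Run the multiclass perceptron on each view. Its mistake bound is $M=O(1/\gamma^2)$ (Crammer & Singer, 2003). When the current hypotheses $f_1,f_2$ disagree on an example, query it and update a learner that erred.

Let $\theta=\lambda\min\{\epsilon,\alpha/2\}$. When the hypotheses agree on $O(\log(2M)/\theta)$ consecutive examples, query $O(\log(2M)/\alpha)$ fresh ones. If $f_1$ errs on one of them, update it and continue. Otherwise, output $f_1$.

There are at most $2M$ updates, which gives the query bound. With suitable constants, both tests are reliable for all the at most $2M+1$ pairs, with probability $0.9$. A pair that passes the first test then has disagreement at most $\theta$, so Lemma 2.4 applies. If $g$ is the identity, $f_1$ has error at most $\epsilon$. If not, its error is at least $\alpha-\theta/\lambda\ge\alpha/2$, and the second test finds a mistake. □
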